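# SECOND-ORDER OPTIMALITY CONDITIONS FOR MIXED SET-VALUED CONSTRAINTS WITHOUT LINEAR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak local minima of control problems with a constraint $g(t,x,u)\in Q(t)$, where $Q$ is measurable with closed convex values. We assume a Mangasarian–Fromovitz condition in $u$ and a strengthened Legendre condition. From finite-dimensional maximization problems we construct an extra term such that positivity of the second variation plus this term implies quadratic growth. We prove the converse when the terminal constraints are controllable and, near each time, either the multiplier satisfies an integral estimate, or the constraints are inequalities of uniform rank whose linear dependences are of first order. The trajectory may thus cross, or slide along, a surface where the control gradients become dependent. Neither strict complementarity nor finitely many junctions are assumed. The term can be finite and positive for polyhedral $Q$ and bounded multipliers. In a linear-quadratic example it gives an optimality threshold strictly between those of the known sufficient and necessary conditions.

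**Key words.** mixed constraints, measurable set-valued maps, envelope-like effect, no-gap second-order conditions, quadratic growth

**AMS subject classifications.** 49K15, 49J53, 90C48

## 1. Introduction.

This paper deals with the control problem

$$(\mathcal P)\qquad \text{Minimize } F(x(T))\quad\text{subject to}\quad\begin{cases}\dot x=f(t,x,u),\quad x(0)=x_0,\\ g(t,x(t),u(t))\in Q(t)\ \text{ for a.e. } t\in[0,T],\\ K(x(T))=0.\end{cases}$$

All variables are finite-dimensional, $u\in L^\infty$, and $Q$ is measurable with closed convex values in $\mathbb R^m$. An integral cost is absorbed by an additional state.

For inequalities with uniformly linearly independent active control gradients, there is no gap between necessary and sufficient second-order conditions [3], [14], [15], [20]. First-order theory needs less, since a Mangasarian–Fromovitz condition already gives integrable multipliers. At this level of regularity, Páles and Zeidan [16] obtained second-order necessary conditions for an abstract problem with arbitrary convex $Q$. They evaluated the extra term of Kawasaki [13] and Cominetti [6] as an integral of pointwise terms, which vanish for polyhedral $Q$. For inequalities, Bonnans, Dupuis, and Pfeiffer [2] have necessary and sufficient conditions on two different cones, and they close the gap by assuming that one cone is dense in the other.

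Fix an admissible pair $(\hat x,\hat u)$. Derivatives written without arguments are evaluated along it, and

$$\hat g(t):=g(t,\hat x(t),\hat u(t)),\qquad A:=g_x,\qquad B:=g_u .$$

The value of a quadratic map $S$ at $v$ is written $S[v]$, and $\delta^*$ is the support function. Following [16], put

$$a(t,\xi):=\delta^*(\xi|Q(t))-\langle\xi,\hat g(t)\rangle\ge0 .$$

We suppose that the pair is a normal extremal, with multipliers $p$, $\pi$, and $\lambda\in L^\infty$. With $H:=\langle p,f\rangle+\langle\lambda,g\rangle$, this means

$$-\dot p=H_x,\qquad p(T)=(F+\langle\pi,K\rangle)',\qquad H_u=0,\qquad a(t,\lambda(t))=0 .$$

The following conditions are in force throughout.

- (R₁) $F$ and $K$ are $C^2$. The maps $f,g$ are measurable in $t$ and $C^2$ in $(x,u)$. In a tube around the pair, they and their first two derivatives are bounded and uniformly continuous in $(x,u)$, uniformly in $t$.
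- (R₂) There are $\bar v\in L^\infty$ and $\rho>0$ such that $Q(t)$ contains the ball of radius $\rho$ around $\hat g(t)+B(t)\bar v(t)$.
- (R₃) For some $\delta\in(0,\rho)$, the matrix $R_\xi:=\langle p,f_{uu}\rangle+\langle\xi,g_{uu}\rangle$ is at least $\delta I$ whenever $\xi$ lies in
$$\Xi(t):=\{\xi:\ a(t,\xi)\le\delta,\ |B^{\mathsf T}(\xi-\lambda(t))|\le\delta\}.$$

We write $R:=R_\lambda=H_{uu}$. If $g$ is affine in $u$, then (R₃) is the usual strengthened Legendre condition. By (R₂) we have $\rho|\xi|\le a(t,\xi)-\langle B^{\mathsf T}\xi,\bar v\rangle$, so the closed convex sets $\Xi(t)$ are uniformly bounded.

For $v\in L^2$, let $y_v$ solve $\dot y=f_xy+f_uv$, $y(0)=0$. The second variation is

$$\Omega(v):=(F+\langle\pi,K\rangle)''[y_v(T)]+\int_0^TH''[(y_v,v)]\,dt .$$

For a unique multiplier, the condition of [16] takes the form

$$\Omega(v)\ge2\int_0^T\delta^*(\lambda(t)|\mathcal V(t))\,dt. \tag{1.1}$$

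Here $\mathcal V(t)$ is the set of second-order admissible variations of $Q(t)$ at $\hat g(t)$ in the direction $d=Ay_v+Bv$. The condition applies to bounded $v$ with $K'y_v(T)=0$ and $\langle\lambda,d\rangle=0$ that satisfy, for some constant $c$,

$$\langle\xi,d(t)\rangle_+^2\le c\,|\xi|\,a(t,\xi)\qquad\text{for all }\xi\text{ and a.e. }t. \tag{1.2}$$

Suppose that the trajectory passes from one constraint to another with a parallel control gradient. For a scalar control this happens at every direct passage between two upper bounds. Then (1.2) discards the variations that move the passage time, while the classical sufficient conditions admit them at no extra cost. This leads to two questions.

(i) Which term must be added to $\Omega$ in order to characterize quadratic growth?

(ii) How can this term be computed from the data?

In section 2 we define such a term $\mathcal E$ and evaluate it for inequality constraints. In section 3 we prove that positivity of $\Omega+\mathcal E$ implies quadratic growth. Under two further conditions, (R₄) and (R₅), the two properties are equivalent (Theorem 3.1). Condition (R₄) is much weaker than linear independence. Example 3.1 shows that neither of the classical conditions is exact, and Example 3.2 shows that (R₄) cannot be omitted.

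The use of approximate multipliers goes back to Levitin, Milyutin, and Osmolovskii [14] and to Ioffe [12]. Terms resembling the summands in Corollary 2.6 are known for jumps of the control [4], [15] and for nonsmooth state equations [5]. Here they arise from jumps of the multiplier, and the control may be continuous. Finitely many transversal passages could also be approached by splitting the time interval, as in [8]. Our argument needs no such structure.

We shall use two standard expansions. For a control $u$ with state $x$, put

$$J(u):=F(x(T)),\qquad \mathcal L(u):=(F+\langle\pi,K\rangle)(x(T)),\qquad G(u):=g(\cdot,x,u).$$

Let $z_v$ solve $\dot z=f_xz+\frac12f''[(y_v,v)]$, $z(0)=0$, and put $\chi(v):=\frac12g''[(y_v,v)]+Az_v$. As $\|v\|_\infty\to0$, the state of $\hat u+v$ is $\hat x+y_v+z_v+o(\|v\|_2^2)$ uniformly, and

$$G(\hat u+v)=\hat g+Ay_v+Bv+\chi(v)+o(\|v\|_2^2)\quad\text{in }L^1, \tag{1.3}$$

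$$\mathcal L(\hat u+v)-\mathcal L(\hat u)=\tfrac12\Omega(v)-\int_0^T\langle\lambda,G(\hat u+v)-\hat g\rangle\,dt+o(\|v\|_2^2). \tag{1.4}$$

The map $v\mapsto y_v$ is compact from $L^2$ into the continuous functions. Hence $\Omega(v)-\int R[v]$ is sequentially weakly continuous. Pointwise minimizers and maximizers are always chosen measurably [19, Chapter 14].

## 2. Second-order variations and the extra term.

Write $\mu:=\xi-\lambda(t)$. For $\varepsilon>0$, $\eta\ge0$, and $d\in\mathbb R^m$, define

$$\gamma_\varepsilon^\eta(t,d,q):=\max_{\xi\in\Xi(t)}\Big\{\frac2\varepsilon\big(\langle\mu,d\rangle-\eta|\mu|\big)-\frac2{\varepsilon^2}a(t,\xi)-R_\xi^{-1}\Big[q-\frac1\varepsilon B^{\mathsf T}\mu\Big]\Big\}. \tag{2.1}$$

**Definition.** For $v\in L^2$ and a sequence $\tau=(\varepsilon_k)$ of positive numbers tending to zero, put

$$\mathcal E_\tau(v):=\sup_{\eta>0,\ q\in L^\infty}\ \limsup_{k\to\infty}\int_0^T\Big(2\langle q,v\rangle-R[v]+\gamma^\eta_{\varepsilon_k}(t,Ay_v,q)\Big)dt .$$

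The *extra term* is $\mathcal E(v):=\inf_\tau\mathcal E_\tau(v)$.

The limit is taken after integration, so it retains contributions from shrinking sets of times. By the minimax theorem,

$$\gamma^\eta_\varepsilon(t,d,q)=\min_v\{j^\eta_\varepsilon(t,d,v)-2\langle q,v\rangle\}, \tag{2.2}$$

where

$$j^\eta_\varepsilon(t,d,v):=\max_{\xi\in\Xi(t)}\Big\{R_\xi[v]+\frac2\varepsilon\big(\langle\mu,d+Bv\rangle-\eta|\mu|\big)-\frac2{\varepsilon^2}a(t,\xi)\Big\}.$$

The function $j^\eta_\varepsilon-\delta|v|^2$ is nonnegative and convex in $v$.

*Remark 2.1.* Let $v$ be a direction admitted in (1.1). Suppose that $w\in L^\infty$ and $\hat g+\varepsilon d+\varepsilon^2w\in Q$ for small $\varepsilon$. Then $2\langle\mu,d\rangle/\varepsilon-2a/\varepsilon^2\le-2\langle\xi,w\rangle$. For $\eta>0$ and small $\varepsilon$ this gives $j^\eta_\varepsilon(t,Ay_v,v)\le R[v]-2\langle\lambda,w\rangle$. By [16, Corollary 2.3],

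$$\mathcal E(v)\le-2\int_0^T\delta^*(\lambda|\mathcal V)\,dt .$$

Thus the inequality $\Omega+\mathcal E\ge0$ implies (1.1).

We distinguish two kinds of times.

- A time is *tame* if it has a neighborhood $W$ such that, for some $c$ and all measurable selections $\xi$ of $\Xi$,
$$\Big(\int_W|\mu|\,dt\Big)^2\le c\int_W\big(a(t,\xi)+|B^{\mathsf T}\mu|^2\big)\,dt. \tag{2.3}$$
This is an integrated analogue of (1.2). By a finite covering, (2.3) also holds on every compact set of tame times.
- The constraints are *inequalities of uniform rank* on a set $U$ if, for a.e. $t\in U$, we have $Q(t)=\mathbb R^m_-$, and every linearly independent family of rows $B_i(t)$ with indices in
$$I(t):=\{i:\hat g_i(t)\ge-\delta\}$$
has least singular value at least $\delta$. A *circuit* at $t$ is a nonzero vector of minimal support among those in $\ker B(t)^{\mathsf T}$ that are supported in $I(t)$.

For small $\delta$, inequalities have uniform rank if $B$ is constant, if the control is scalar, or if the gradients are uniformly independent. Our substitute for linear independence is the following.

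- (R₄) The closed set of times that are not tame has a relatively open neighborhood $U$, possibly empty, on which the constraints are inequalities of uniform rank. Moreover, there are bounded measurable matrix functions $M,P$ on $U$ and a finite set $\mathcal N$ of vectors such that
  - (a) every circuit at $t$ is a positive multiple of $M(t)n$ for some $n\in\mathcal N$;
  - (b) $C:=M^{\mathsf T}A$ extends to a Lipschitz function on $[0,T]$;
  - (c) $Cf_uP=I$, and $B_iP=0$ for $i\in I(t)$.

Condition (a) can be met if $B$ is constant, or if there is at most one circuit up to scalars. The control drops out of a combination of linearized constraints given by a circuit. Condition (c) says that it reappears after one differentiation, as it does for a first-order state constraint.

If $B$ is uniformly surjective, all times are tame, whatever $Q$ is. The next lemma covers independent gradients and transversal passages.

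**Lemma 2.1.** *Let the constraints be inequalities of uniform rank on an open set $W$. Let $W_\varepsilon$ be the set of $t\in W$ at which the rows $B_i(t)$ with $\hat g_i(t)\ge-\varepsilon$ are dependent. If $W_\varepsilon$ has measure $O(\varepsilon)$, then all times in $W$ are tame.*

*Proof.* Let $0<\varepsilon\le\delta$. For the indices with $\hat g_i<-\varepsilon$ we have $\lambda_i=0$, and their $\xi_i$ sum to at most $a/\varepsilon$. Hence $|\mu|\le c(|B^{\mathsf T}\mu|+a/\varepsilon)$ outside $W_\varepsilon$, while $|\mu|\le c$ everywhere. If $D$ is the integral on the right of (2.3), we get $\int_W|\mu|\le c(\varepsilon+\sqrt D+D/\varepsilon)$. Since $D$ is bounded, minimizing over $\varepsilon$ gives (2.3). □

At tame times, the minimizers in (2.2) satisfy the constraint pointwise.

**Lemma 2.2.** *Let $\Sigma$ be a compact set of tame times, and let $d,q\in L^\infty(\Sigma)$. For small $\varepsilon$, the following hold on $\Sigma$, with $c$ independent of $\varepsilon$ and $\eta$.*

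(i) *The minimizer $v_\varepsilon$ in (2.2) for $\eta=0$ satisfies $\varepsilon\|v_\varepsilon\|_\infty\to0$. With $d_\varepsilon:=\varepsilon(d+Bv_\varepsilon)+\frac12\varepsilon^2g_{uu}[v_\varepsilon]$, we have*
$$\hat g+d_\varepsilon\in Q,\qquad j^0_\varepsilon(t,d,v_\varepsilon)=R[v_\varepsilon]-2\varepsilon^{-2}\langle\lambda,d_\varepsilon\rangle .$$

(ii) $\int_\Sigma|\gamma^0_\varepsilon|\le c$ *and* $\int_\Sigma(\gamma^0_\varepsilon-\gamma^\eta_\varepsilon)\le c\eta$.

(iii) *There are functions $w_\varepsilon$ with $\varepsilon\|w_\varepsilon\|_\infty\to0$ and $\|w_\varepsilon\|_2\le c$ such that*
$$\hat g+\varepsilon(d+Bw_\varepsilon)\in Q,\qquad-\int_\Sigma\langle\lambda,d+Bw_\varepsilon\rangle\le c\varepsilon .$$

*Proof.* Let $(v_\varepsilon,\xi)$ be a saddle point for (2.2), so that $v_\varepsilon=R_\xi^{-1}(q-B^{\mathsf T}\mu/\varepsilon)$. Comparing $\xi$ with $\lambda$ in (2.1), we find

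$$a(t,\xi)+|B^{\mathsf T}\mu|^2\le c(\varepsilon|\mu|+\varepsilon^2). \tag{2.4}$$

Thus $\varepsilon v_\varepsilon=O(\sqrt\varepsilon)$, and both inequalities defining $\Xi(t)$ are strict at $\xi$. By concavity, $\xi$ therefore maximizes $\langle\cdot,\hat g+d_\varepsilon\rangle-\delta^*(\cdot|Q(t))$ on all of $\mathbb R^m$. This maximum is finite, so $\hat g+d_\varepsilon\in Q(t)$ and the maximum is zero. This proves (i).

By (2.3) and (2.4), $\int_\Sigma|\mu|\le c\varepsilon$. Together with $-c\le\gamma_\varepsilon^0\le c|\mu|/\varepsilon$ and $\gamma^0_\varepsilon-\gamma_\varepsilon^\eta\le2\eta|\mu|/\varepsilon$, this proves (ii).

For (iii), repeat the argument with $q=0$, with $R_\xi$ replaced by $I$, and with $g_{uu}$ replaced by $0$. □

Now let the constraints be inequalities of uniform rank on $U$. For $t\in U$ put

$$\Gamma(t):=\{\xi\ge0:\ \xi_i=0\text{ for }i\notin I(t),\ B^{\mathsf T}\xi=B^{\mathsf T}\lambda\},$$

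$$\Phi^\eta_\varepsilon(t,d):=\frac2{\varepsilon^2}\max_{\xi\in\Gamma(t)}\big\{\langle\mu,\hat g+\varepsilon d\rangle-\varepsilon\eta|\mu|\big\}\ge0 .$$

The polytopes $\Gamma(t)$ are uniformly bounded, because $B_i\bar v\le\delta-\rho<0$ for $i\in I(t)$. By duality, $\Phi_\varepsilon^0(t,d)$ is the value of the linear program

$$\text{minimize }-\tfrac2\varepsilon\langle\lambda,d+Bv\rangle\quad\text{subject to}\quad \hat g_i+\varepsilon(d+Bv)_i\le0,\ \ i\in I(t).$$

Let $S_\varepsilon(t,d)$ be its solution set, and note that $0\in S_\varepsilon(t,0)$.

We call $v\in L^2$ *critical on $U$* if, a.e. on $U$, we have $\langle\lambda,Ay_v+Bv\rangle=0$, and $(Ay_v+Bv)_i\le0$ whenever $\hat g_i=0$. In that case, for a.e. $t\in U$ and all $\varepsilon$ below a bound depending on $t$,

$$v(t)\in S_\varepsilon(t,Ay_v),\qquad\Phi^0_\varepsilon(t,Ay_v)=0. \tag{2.5}$$

We write $v^N$ for the function equal to $v$ where $|v|\le N$ and to zero elsewhere.

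**Lemma 2.3.** *Let the constraints be inequalities of uniform rank on $U$.*

(i) *The map $S_\varepsilon(t,\cdot)$ is Lipschitz in the Hausdorff distance, uniformly in $t$ and $\varepsilon$.*

(ii) *If $\mathcal E_\tau(v)<\infty$, then $v$ is critical on $U$.*

(iii) *If $v$ is critical on $U$, $\eta>0$, and $q=Rv^N$, then, as $\varepsilon\to0$,*
$$\int_U\big(2\langle q,v\rangle+\gamma^\eta_\varepsilon(t,Ay_v,q)\big)\ge\int_U\big(R[v^N]+\Phi^\eta_\varepsilon(t,Ay_v)\big)-o(1).$$

*Proof.* (i) We use an exchange argument as in [7]. Let $v,v'$ be optimal under the constraints $B_iv\le b_i$ and $B_iv'\le b_i'$, respectively. Consider the system

$$B_iv'-b_i\le B_iw\le b_i'-B_iv,\qquad i\in I(t).$$

It is solved by $w=v'-v$, and $w=0$ violates it by at most $|b-b'|$. By Hoffman's bound [11], whose constant is controlled by the uniform rank condition, it has a solution with $|w|\le c|b-b'|$. Then $v+w$ is feasible for $b'$ and $v'-w$ is feasible for $b$. Their sum is $v+v'$, so both are optimal.

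(ii) Let $\nu\in L^\infty$ vanish outside $U$ and satisfy $a(t,\lambda+\varepsilon\nu)=0$ a.e. for all small $\varepsilon$. The choice $\xi=\lambda+\varepsilon\nu$, $q=B^{\mathsf T}\nu$ gives

$$2\int\langle\nu,Ay_v+Bv\rangle\le\mathcal E_\tau(v)+\int R[v].$$

Such functions $\nu$ form a cone, so the left side is nonpositive. Now take $\nu=-\lambda$ on any subset of $U$, and take $\nu$ to be the $i$th unit vector on any subset of $U\cap\{\hat g_i=0\}$.

(iii) A maximizer $\xi_\varepsilon$ for $\Phi_\varepsilon^\eta$ satisfies $a(t,\xi_\varepsilon)\le c\varepsilon$, so it lies in $\Xi(t)$ for small $\varepsilon$. Hence $\gamma_\varepsilon^\eta\ge\Phi_\varepsilon^\eta-R_{\xi_\varepsilon}^{-1}[q]$. By (2.5) and $\eta>0$, we have $\xi_\varepsilon(t)=\lambda(t)$ for small $\varepsilon$, depending on $t$. Dominated convergence completes the proof. □

The next lemma replaces the tolerance $\eta$ by a single modification of $Cy$ that is independent of $\varepsilon$ and small in $W^{1,2}$. It is a vector version of the truncation used in the theory of polyhedric sets [10].

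**Lemma 2.4.** *Assume (R₄). Let $y\in W^{1,2}$ with $y(0)=0$, and let $\beta>0$. There are $\eta>0$, a function $\tilde d\in L^\infty(U)$, and a Lipschitz function $\tilde\zeta$ with $\tilde\zeta(0)=0$, such that*

$$\|\tilde\zeta-Cy\|_{W^{1,2}}\le\beta,\qquad\|\tilde d-Ay\|_{L^\infty(U)}\le\beta,\qquad M^{\mathsf T}\tilde d=\tilde\zeta\ \text{ on }U,$$

*and $\Phi^0_\varepsilon(t,\tilde d)\le\Phi^\eta_\varepsilon(t,Ay)$ on $U$ for every $\varepsilon>0$.*

*Proof.* The coordinate hyperplanes and the hyperplanes $n^\perp$, $n\in\mathcal N$, divide the space into pointed cones. Refine these to a simplicial fan with generators $b_i$. Every vector is then $\zeta=\sum c_i(\zeta)b_i$, where the $c_i\ge0$ are continuous and piecewise linear, and only the generators of one cone occur.

Let $\zeta:=Cy$. For $\theta>0$, choose smooth functions $\tilde c_i$ within $\theta$ of $c_i\circ\zeta$, both uniformly and in $W^{1,2}$. Set

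$$\tilde\zeta:=\sum_i(\tilde c_i-2\theta)_+\,b_i,\qquad\tilde d:=Ay+Af_uP(\tilde\zeta-\zeta).$$

Taking the positive part is continuous in $W^{1,2}$, so the three displayed relations hold for small $\theta$. Moreover $(\tilde c_i-2\theta)_+\le(c_i(\zeta)-\theta)_+$, and in particular $\tilde\zeta(0)=0$. No $n\in\mathcal N$ changes sign on a cone of the fan. Hence there is $\theta'>0$ such that

$$\langle n,\tilde\zeta\rangle>0\quad\Longrightarrow\quad\langle n,\tilde\zeta\rangle\le\langle n,\zeta\rangle-\theta' .$$

By (R₄)(a) and the boundedness of $M$, there is then $\eta>0$ such that every circuit $\nu$ satisfies

$$\langle\nu,\tilde d\rangle>0\quad\Longrightarrow\quad\langle\nu,\tilde d\rangle\le\langle\nu,Ay\rangle-\eta|\nu|. \tag{2.6}$$

Let $\xi$ be a maximizer for $\Phi^0_\varepsilon(t,\tilde d)$. By the conformal decomposition theorem [18], $\mu$ is a sum of circuits $\nu^l$ whose nonzero components have the signs of the corresponding components of $\mu$. Adding any partial sum to $\lambda$ gives a point of $\Gamma(t)$. In particular $\langle\nu^l,\hat g\rangle\le0$. We may therefore delete all circuits with $\langle\nu^l,\tilde d\rangle\le0$ without decreasing the objective. Summing (2.6) over the remaining circuits gives the last assertion. □

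We can now answer question (ii) for inequalities.

**Theorem 2.5.** *Let the constraints be inequalities of uniform rank on $[0,T]$. If $v$ is critical on $[0,T]$, then*

$$\mathcal E(v)=\lim_{\eta\to0+}\liminf_{\varepsilon\to0+}\frac2{\varepsilon^2}\int_0^T\max_{\xi\in\Gamma(t)}\big\{\langle\xi-\lambda,\hat g+\varepsilon Ay_v\rangle-\varepsilon\eta|\xi-\lambda|\big\}\,dt. \tag{2.7}$$

*Otherwise $\mathcal E(v)=+\infty$.*

*Proof.* By Lemma 2.3(ii), we may assume that $v$ is critical. Put $d=Ay_v$. We claim that

$$\mathcal E_\tau(v)=\sup_{\eta>0}\limsup_k\int_0^T\Phi^\eta_{\varepsilon_k}(t,d)\,dt .$$

The inequality "$\ge$" follows from Lemma 2.3(iii) as $N\to\infty$.

For the converse, the minimax theorem gives $\Phi_\varepsilon^\eta(t,d)=\min_{|e|\le\eta}\Phi^0_\varepsilon(t,d+e)$. Let $e_\varepsilon$ be the minimizer of least norm. Let $v_\varepsilon$ be the projection of $v^N$, with $N=\varepsilon^{-1/4}$, onto $S_\varepsilon(t,d+e_\varepsilon)$. By Lemma 2.3(i), $|v_\varepsilon|\le c(1+|v^N|)$, and then (2.5) yields $v_\varepsilon\to v$ in $L^2$. For small $\varepsilon$,

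$$\hat g+\varepsilon(d+e_\varepsilon+Bv_\varepsilon)\le0,\qquad R_\xi[v_\varepsilon]\le R[v_\varepsilon]+2\eta|\mu|/\varepsilon .$$

Consequently $j^{2\eta}_\varepsilon(t,d,v_\varepsilon)\le R[v_\varepsilon]+\Phi^\eta_\varepsilon(t,d)$, and the claim follows from (2.2).

The claim shows that $\mathcal E_\tau(v)$ is at least the right side $E$ of (2.7). If $E$ is finite, choose $\varepsilon_k<1/k$ with $\int\Phi^{1/k}_{\varepsilon_k}\le E+1/k$. Monotonicity in $\eta$ gives $\mathcal E_\tau(v)\le E$ for this sequence. □

For a single dependence the limits can be eliminated, with no finiteness assumption on the set of junction times.

**Corollary 2.6.** *In Theorem 2.5, suppose that $A$ is continuous and that*

$$\Gamma(t)=\{\lambda(t)+s\nu(t):\ -l^-(t)\le s\le l^+(t)\},$$

*where $\nu$ is a continuous unit vector. Suppose that $\psi:=\langle\nu,\hat g\rangle$ is $C^1$, that $T$ is not a simple zero of $\psi$, and that $l:=l^++l^-$ is continuous and positive near the zeros of $\psi$. Let $Z^\pm$ be the set of points in the essential support of $l^\pm$ at which $\psi=\dot\psi=0$. For critical $v$, put $\zeta:=\langle\nu,Ay_v\rangle$. Then*

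$$\mathcal E(v)=\sum_{\psi(s)=0,\ \dot\psi(s)\ne0}\frac{l(s)\,\zeta(s)^2}{|\dot\psi(s)|}$$

*if $\zeta\le0$ on $Z^+$ and $\zeta\ge0$ on $Z^-$. Otherwise $\mathcal E(v)=+\infty$.*

*Proof.* Since $\langle\xi,\hat g\rangle\le0$ on $\Gamma(t)$, we have $l^+=0$ where $\psi>0$ and $l^-=0$ where $\psi<0$. The integrand in (2.7) is therefore

$$l^+\big(\varepsilon(\zeta-\eta)-|\psi|\big)_++l^-\big(\varepsilon(-\zeta-\eta)-|\psi|\big)_+ .$$

Suppose that the sign conditions hold. The compact sets $\{\pm\zeta\ge\eta\}\cap\operatorname{supp}l^\pm$ contain only simple zeros of $\psi$, hence finitely many. The substitution $t=s+\varepsilon r$ shows that such a zero contributes $l(s)(|\zeta(s)|-\eta)^2/|\dot\psi(s)|$ in the limit. Now let $\eta\to0$.

Suppose instead that $\zeta(s)>2\eta$ for some $s\in Z^+$, and let $W$ be a small interval around $s$. If $l^+>0$ on a subset of $W\cap\{\psi=0\}$ of positive measure, the limit is infinite. Otherwise some component of $\{\psi<0\}$ has an endpoint in $W$ at which $\psi=0$. The lower limit is then at least $\eta^2\inf_Wl/\sup_W|\dot\psi|$, which tends to infinity as $W$ shrinks. The case of $Z^-$ is symmetric. □

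We return to general $Q$. The main step is to realize the value $\Omega+\mathcal E_\tau$ by trajectories of the system.

**Theorem 2.7.** *Assume (R₄), and let $\mathcal E_\tau(v)<\infty$. There is a constant $c$ with the following property. For every small $\beta>0$, along a subsequence of $\tau$, there are $w_k\in L^\infty$ with*

$$\varepsilon_k\|w_k\|_\infty\to0,\qquad\|w_k\|_2\le c,\qquad w_k\rightharpoonup w,\qquad\|w-v\|_2\le c\beta,$$

*such that $u_k:=\hat u+\varepsilon_kw_k$ satisfies*

$$\int_0^T\operatorname{dist}(G(u_k),Q)\,dt\le c\beta\varepsilon_k^2,\qquad\mathcal L(u_k)-\mathcal L(\hat u)\le\tfrac12\varepsilon_k^2\big(\Omega(v)+\mathcal E_\tau(v)+c\beta\big).$$

*Proof.* Write $y=y_v$, $\varepsilon=\varepsilon_k$, and $V=[0,T]\setminus U$. Constants $c$ are independent of $\beta$ and $k$. Estimates are asserted for large $k$, depending on $\beta$, and we pass to subsequences freely.

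*Step 1. Pointwise construction on $V$.* For $q\in L^2(V)$, put $\Psi_k(q):=-\int_V\gamma^0_\varepsilon(t,Ay,q)$, and let $v_k(q)$ be the minimizer in (2.2). The function $\Psi_k$ is convex with gradient $2v_k(q)$. By strong convexity, $v_k(\cdot)$ is Lipschitz with constant $1/\delta$. By Lemma 2.2(ii), $\Psi_k(0)$ and $\|v_k(0)\|_2$ are bounded. After a diagonal extraction,

$$\Psi_k(q)\to\Psi(q),\qquad v_k(q)\rightharpoonup v_\infty(q)=\tfrac12\nabla\Psi(q)\qquad\text{for all }q.$$

Let $E_V:=\sup_q\{2\int_V\langle q,v\rangle-\Psi(q)\}$. By continuity, bounded $q$ suffice in this supremum. Extend such a $q$ by $Rv^N$ on $U$ and insert it in the definition of $\mathcal E_\tau$. Using Lemmas 2.2(ii) and 2.3, and letting $\eta\to0$ and $N\to\infty$, we obtain

$$E_V+\sup_{\eta>0}\limsup_k\int_U\Phi^\eta_\varepsilon(t,Ay)\le\mathcal E_\tau(v)+\int_VR[v]. \tag{2.8}$$

For $s>0$, let $q_s$ maximize $2\int_V\langle q,v\rangle-\Psi(q)-s\|q\|_2^2$. Since $E_V<\infty$, the numbers $s\|q_s\|_2^2$ are bounded. Hence $v-v_\infty(q_s)=sq_s\to0$ as $s\to0$. The same identity gives $2\int_V\langle q_s,v_\infty(q_s)\rangle-\Psi(q_s)\le E_V$. Take a bounded $q$ close to $q_s$, with $s$ small, and put $v_k:=v_k(q)$ on $V$. Then

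$$\|v_\infty(q)-v\|_{L^2(V)}\le\beta,\qquad\int_Vj^0_\varepsilon(t,Ay,v_k)\le E_V+\beta .$$

*Step 2. Pointwise construction on $U$.* Take $\tilde d$ and $\tilde\zeta$ from Lemma 2.4. On $U$, let $v_k$ be the projection of $v^N$ onto $S_\varepsilon(t,\tilde d)$. By Lemma 2.3(i) and (2.5), we have $|v_k|\le c(1+|v^N|)$, and $\limsup_k|v_k-v|\le c\beta$ wherever $|v|\le N$. Fix $N$ so large that $\|v_k-v\|_{L^2(U)}\le c\beta$.

Extend $\tilde d$ by $Ay$ on $V$. Let $h_k:=\frac12g_{uu}[v_k]$ on $V$ and $h_k:=0$ on $U$, and put

$$d_k:=\varepsilon(\tilde d+Bv_k)+\varepsilon^2h_k .$$

Lemma 2.2(i), Lemma 2.4, and (2.8) give $\hat g+d_k\in Q$ and

$$\int_0^T\big(R[v_k]-2\varepsilon^{-2}\langle\lambda,d_k\rangle\big)\le\int_0^TR[v]+\mathcal E_\tau(v)+c\beta .$$

Since $\langle\lambda,d_k\rangle\le0$, we have $\|v_k\|_2\le c$. Moreover $\varepsilon\|v_k\|_\infty\to0$, and the weak limit of $v_k$ is within $c\beta$ of $v$. With $y_k:=y_{v_k}$, it follows that $\|y_k-y\|_\infty\le c\beta$ and

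$$\Omega(v_k)-2\varepsilon^{-2}\int_0^T\langle\lambda,d_k\rangle\le\Omega(v)+\mathcal E_\tau(v)+c\beta. \tag{2.9}$$

*Step 3. A feedback correction.* The control $\hat u+\varepsilon v_k$ may still violate the constraint by $\varepsilon|Ay_k-\tilde d|$, which is much larger than $\varepsilon^2$. We remove this error by a feedback.

Choose a smooth function $\kappa$ supported in $U$ and equal to $1$ on an open set $U_0$ that contains all times that are not tame. Put $\Sigma:=[0,T]\setminus U_0$. If $U$ is empty, the objects associated with it are omitted.

The functions $z_{v_k}$ are bounded in $W^{1,1}$, so we may assume that they converge in $L^1$. Hence there is a bounded function $\chi^*$, independent of $k$, with $\|\chi(v_k)-\chi^*\|_{L^1(U)}\le c\beta$. Since $Af_uP$ is a bounded right inverse of $M^{\mathsf T}$, we may also arrange that $M^{\mathsf T}\chi^*$ is the restriction of a smooth function $\zeta^*$ with $\zeta^*(0)=0$. Put

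$$\sigma_k:=Cy_k-\tilde\zeta+\varepsilon\zeta^* .$$

Then $\sigma_k(0)=0$ and $\|\sigma_k\|_\infty+\|\dot\sigma_k\|_{L^2(U)}\le c\beta$. For fixed $\beta$, the functions $\dot\sigma_k$ are uniformly bounded on $U$.

Let $\mathbf e_1,\dots,\mathbf e_{2m}$ be the coordinate vectors and their negatives. Fix $L\ge1+|\tilde d|_1$ independently of $t$ and of $\beta\le1$. Lemma 2.2(iii), with $d=L\mathbf e_j$, supplies functions $v_k^j$ on $\Sigma$. With $d_k^j:=\varepsilon(L\mathbf e_j+Bv^j_k)$ they satisfy

$$\hat g+d_k^j\in Q,\qquad-\int_\Sigma\langle\lambda,d_k^j\rangle\le c\varepsilon^2 .$$

Given a state correction $e$, define

$$r:=A(y_k+e)-\tilde d+\varepsilon\cdot\begin{cases}\chi^*&\text{on }U_0,\\ \chi(v_k)-h_k&\text{on }\Sigma.\end{cases}$$

The last term tends to zero uniformly, so $|r|\le c(|e|+\beta)$.

On $U_0$, put $v':=-B_I^\dagger r_I$, where $I=I(t)$ and $B_I^\dagger$ is the pseudoinverse. It is bounded by the uniform rank condition. On $\Sigma$, put

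$$\theta:=|r|_1,\qquad\theta_j:=\frac1L\langle\theta\tilde d+r,\mathbf e_j\rangle_+,\qquad v':=-\theta v_k+\sum_j\theta_jv_k^j .$$

Then $\sum\theta_j\le\theta$ and $\sum\theta_jL\mathbf e_j=\theta\tilde d+r$. On both sets $v'$ is Lipschitz in $e$. Moreover $|v'|\le\Theta_k(t)|r|$, where $\|\Theta_k\|_2\le c$ and $\varepsilon\|\Theta_k\|_\infty\to0$.

Let $(e,\omega)$ solve the following Lipschitz system with zero initial values:

$$\dot\omega=\dot\sigma_k+\dot Ce+C(f_xe+f_uv'),\qquad\dot e=f_xe+f_u(v'+v''),\qquad v'':=-P\,\frac{d}{dt}(\kappa\omega).$$

Here $v''=0$ outside $U$. This use of $P$ is the usual device for first-order state constraints [9]. Gronwall's inequality, applied to $(e,\omega-\sigma_k)$, gives $\|e\|_\infty+\|\omega\|_\infty\le c\beta$. Consequently

$$\|r\|_\infty+\|v'\|_2+\|v''\|_2\le c\beta,\qquad\varepsilon\big(\|v'\|_\infty+\|v''\|_\infty\big)\to0 .$$

By (R₄)(c), $Ce+\sigma_k=(1-\kappa)\omega$. Therefore $M^{\mathsf T}r=0$ on $U_0$. The circuits span $\ker B_I^{\mathsf T}$, so $r_I$ lies in the range of $B_I$ there, and $(r+Bv')_I=0$.

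*Step 4. Conclusion.* Put $w_k:=v_k+v'+v''$, so that $y_{w_k}=y_k+e$. Define

$$\bar d_k:=\begin{cases}d_k+\varepsilon(r+Bv'+Bv'')&\text{on }U_0,\\(1-\theta)d_k+\sum_j\theta_jd_k^j+\varepsilon Bv''&\text{on }\Sigma.\end{cases}$$

On $U_0$, the components of $\bar d_k$ in $I(t)$ are those of $d_k$. On $\Sigma$, the first two terms form a convex combination of $d_k$, the $d_k^j$, and $0$, because $\theta\le c\beta\le1$. The term $\varepsilon Bv''$ vanishes outside $U$ and has no components in $I(t)$. On $U$, the remaining constraints stay inactive, since $\bar d_k\to0$ uniformly. Thus

$$\hat g+\bar d_k\in Q,\qquad-\int\langle\lambda,\bar d_k\rangle\le-\int\langle\lambda,d_k\rangle+c\beta\varepsilon^2 .$$

Substitution shows that $\varepsilon(Ay_{w_k}+Bw_k)+\varepsilon^2\chi(v_k)-\bar d_k$ equals $\varepsilon^2(\chi(v_k)-\chi^*)$ on $U_0$ and $\varepsilon^2\theta h_k$ on $\Sigma$. Since $\|w_k-v_k\|_2\le c\beta$, expansion (1.3) yields

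$$\|G(u_k)-\hat g-\bar d_k\|_1\le c\beta\varepsilon^2 .$$

This proves the first estimate of the theorem. The second follows from (1.4) and (2.9). □

## 3. Applications to optimal control.

We call $\hat u$ a *weak local minimizer* if $J(u)\ge J(\hat u)$ for all admissible $u$ in an $L^\infty$-neighborhood of $\hat u$. *Quadratic growth* means that, for some $c_0>0$ and all admissible $u$ in such a neighborhood,

$$J(u)\ge J(\hat u)+c_0\|u-\hat u\|_2^2. \tag{3.1}$$

For necessity, the terminal constraints must be controllable in the following sense.

- (R₅) There is $v\in L^\infty$ with $K'y_v(T)=0$ such that $Q(t)$ contains a ball of fixed radius around $\hat g+Ay_v+Bv$. Moreover, zero is interior to the convex hull of
$$\{K'y_v(T):\ \mathcal E_\tau(v)<\infty\text{ for every }\tau\}.$$

If $K$ is absent, (R₅) follows from (R₂): take $v=e^{s(t-T)}\bar v$ with $s$ large.

**Theorem 3.1.** *Let $(\hat x,\hat u)$ be a normal extremal of $(\mathcal P)$ satisfying (R₁)–(R₃).*

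(i) *Quadratic growth holds if*

$$\Omega(v)+\mathcal E(v)>0\qquad\text{for all }v\in L^2\setminus\{0\}\text{ with }K'y_v(T)=0. \tag{3.2}$$

(ii) *Assume also (R₄) and (R₅). If (3.1) holds with some $c_0\ge0$, then*

$$\Omega(v)+\mathcal E(v)\ge2c_0\|v\|_2^2\qquad\text{for all }v\in L^2\text{ with }K'y_v(T)=0 .$$

*Thus, under (R₁)–(R₅), the nonstrict form of (3.2) is necessary for a weak local minimum, and (3.2) is equivalent to quadratic growth.*

*Proof.* (i) Suppose that quadratic growth fails. Then there are admissible controls $u_k=\hat u+\varepsilon_kv_k$, converging to $\hat u$ in $L^\infty$, with

$$\|v_k\|_2=1,\qquad v_k\rightharpoonup v,\qquad J(u_k)-J(\hat u)\le o(\varepsilon_k^2).$$

The terminal constraint gives $K'y_v(T)=0$. By (1.3), the difference $\Delta_k:=G(u_k)-\hat g$ can be written as

$$\Delta_k=\varepsilon_k(Ay_v+Bv_k+e_k)+\varepsilon_k^2\big(\tfrac12g_{uu}[v_k]+r_k\big),\qquad\|e_k\|_\infty\to0,\quad\|r_k\|_1\to0 .$$

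Admissibility gives $-\langle\lambda,\Delta_k\rangle\ge\langle\mu,\Delta_k\rangle-a(t,\xi)$ for every $\xi$. Fix $\eta>0$ and $q\in L^\infty$. Maximizing over $\Xi(t)$ and using (2.2), we get for large $k$

$$R[v_k]-2\varepsilon_k^{-2}\langle\lambda,\Delta_k\rangle\ge\gamma^\eta_{\varepsilon_k}(t,Ay_v,q)+2\langle q,v_k\rangle-c|r_k| .$$

Integrate this inequality, and use (1.4) and the weak continuity of $\Omega-\int R$. We obtain $\Omega(v)+\mathcal E_\tau(v)\le0$ for $\tau=(\varepsilon_k)$. By (3.2), $v=0$. Since $\langle\lambda,\Delta_k\rangle\le0$, expansion (1.4) now gives $\limsup_k\int R[v_k]\le0$. This contradicts (R₃).

(ii) We first record how admissibility is restored. Let $u$ be close to $\hat u$ in $L^\infty$, with state $x$, and put $\varrho:=\operatorname{dist}(G(u),Q)$. By (R₂) and the convexity of $Q$, the control $u+(4/\rho)\varrho\bar v$ satisfies the mixed constraint together with the old state $x$. Its own state differs from $x$ by $O(\|\varrho\|_1)$.

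Condition (R₅) implies Robinson's constraint qualification in $L^\infty$. By his stability theorem [17], the $L^\infty$-distance to the admissible set is locally bounded by a multiple of the uniform violation. Hence there is an admissible $u'$ with

$$|u'(t)-u(t)|\le c\big(\varrho(t)+\|\varrho\|_1+|K(x(T))|\big). \tag{3.3}$$

Now let $K'y_v(T)=0$ and $\mathcal E_\tau(v)<\infty$. Choose finitely many directions as in (R₅) whose terminal values surround zero. Apply Theorem 2.7 to them successively, with a fixed small parameter. Along a subsequence of $\tau$, we get controls $u_k^i$, $i\ge1$, with states $x_k^i$, such that the convex hull of the vectors $K(x_k^i(T))/\varepsilon_k$ contains a fixed ball around zero.

Passing to a subsequence does not increase $\mathcal E_\tau(v)$. Apply Theorem 2.7 to $v$ with parameter $\beta$, and call the resulting controls $u_k^0$. Then $|K(x_k^0(T))|\le c\beta\varepsilon_k$. So there are convex weights $\theta_i$, depending on $k$, with

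$$1-\theta_0\le c\beta,\qquad\sum_{i\ge0}\theta_iK(x_k^i(T))=0 .$$

Put $u_k:=\sum\theta_iu_k^i$. The maps $G$, $\mathcal L$, and $u\mapsto K(x(T))$ have second-order expansions whose quadratic parts are continuous on $L^2$; for $G$, the values are measured in $L^1$. Their values at $u_k$ therefore differ from the corresponding convex combinations of values by at most $c\beta\varepsilon_k^2$. By the convexity of the distance function, $u_k$ satisfies both estimates of Theorem 2.7, with a larger $c$. Its terminal violation is at most $c\beta\varepsilon_k^2$.

By (3.3) there are admissible controls $u_k'$ with $\|u_k'-u_k\|_\infty\to0$ and $\|u_k'-u_k\|_1\le c\beta\varepsilon_k^2$. In particular $\|u'_k-u_k\|_2=o(\varepsilon_k)$. The functional $\mathcal L$ is locally Lipschitz in the $L^1$-norm and equals $J$ on admissible controls. Hence

$$J(u_k')-J(\hat u)\le\tfrac12\varepsilon_k^2\big(\Omega(v)+\mathcal E_\tau(v)+c\beta\big),\qquad\liminf_k\frac{\|u_k'-\hat u\|_2}{\varepsilon_k}\ge\|v\|_2-c\beta .$$

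Insert these estimates in (3.1), let $\beta\to0$, and take the infimum over $\tau$. □

*Remark 3.1.* For inequalities with uniformly independent gradients, $\Gamma(t)=\{\lambda(t)\}$. Then $\mathcal E$ is the indicator function of the critical cone, and Theorem 3.1 is the classical statement. In the setting of Corollary 2.6, two changes occur. Each simple zero of $\psi$ adds a quadratic term, and the degenerate zeros impose sign conditions on the state variation.

*Example 3.1.* Let $T=2$ and $\alpha\in\mathbb R$. Minimize

$$-2x(2)-\frac\alpha2\Big(x(2)-\frac32\Big)^2+\int_0^2\Big(\frac12u_1^2+u_2+\frac12u_2^2-\frac12x^2\Big)dt$$

subject to

$$\dot x=u_1,\qquad x(0)=-\tfrac32,\qquad x-u_2\le0,\qquad-x-u_2\le0 .$$

With $s=t-1$, an extremal is given by

$$\hat x=s+\tfrac12s|s|,\qquad\hat u=(1+|s|,\,|\hat x|),\qquad p=-\hat u_1 .$$

Its multiplier is unique. It equals $(1+|\hat x|,0)$ for $s>0$ and $(0,1+|\hat x|)$ for $s<0$. All times are tame by Lemma 2.1, and (R₁)–(R₅) hold.

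The critical directions are those with $v_2=y\operatorname{sgn}s$, where $\dot y=v_1$ and $y(0)=0$. In Corollary 2.6 we have $\psi=\sqrt2\,\hat x$, $\zeta=\sqrt2\,y$, and $l(1)=\sqrt2$. Therefore

$$\Omega(v)=\int_0^2\dot y^2\,dt-\alpha y(2)^2,\qquad\mathcal E(v)=2y(1)^2 .$$

Condition (1.2) forces $y(1)=0$, and the right side of (1.1) is zero. Minimizing over piecewise linear $y$ gives three different thresholds:

- the classical sufficient condition, $\Omega>0$ on the nonzero critical directions, holds exactly for $\alpha<1/2$;
- quadratic growth holds exactly for $\alpha<3/4$, and $\hat u$ is not a weak local minimizer for $\alpha>3/4$;
- the necessary condition (1.1) holds exactly for $\alpha\le1$.

For $1/2<\alpha<3/4$, the second variation is thus negative in a bounded critical direction at a strict local minimizer, although the constraints are linear. In finite dimensions this cannot happen under a constant rank condition [1].

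*Example 3.2.* Let $T=1$. Minimize $-3x_2(1)^2+\int_0^1(\frac12|u|^2+u_2)\,dt$ subject to

$$\dot x_1=x_2,\qquad\dot x_2=u_1,\qquad x(0)=0,\qquad u_2\ge0,\qquad u_2\ge\pm x_1-(1-t)^4 .$$

The extremal $\hat u=0$, with $\lambda=(1,0,0)$, satisfies (R₁)–(R₃) and (R₅), and the inequalities have uniform rank. The dependence at $t=1$, however, is of second order. The direction $v=(6t-2,0)$ is critical, and its state variation satisfies $y_1(1)=0$ and $y_2(1)=1$. By (2.7), $\mathcal E(v)=0$, while $\Omega(v)=-2$.

Nevertheless, quadratic growth holds. Otherwise there would be admissible $u_k$ with $\|u_k\|_2=\varepsilon_k\to0$ and $J(u_k)\le o(\varepsilon_k^2)$. Then $\int u_{k,2}=O(\varepsilon_k^2)$. Along a subsequence, $x_{k,2}/\varepsilon_k$ converges uniformly to a function that does not vanish at $1$. Hence $|x_{k,2}|\ge c\varepsilon_k$ on a fixed neighborhood of $1$. With $h=(c\varepsilon_k)^{1/3}$ we get

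$$\int_0^1u_{k,2}\,dt\ge\int_{1-h}^1\big(|x_{k,1}|-(1-t)^4\big)\,dt\ge\frac{h^5}4-\frac{h^5}5 .$$

The right side is of order $\varepsilon_k^{5/3}$, which is a contradiction. So Theorem 3.1(ii) is false without (R₄). An exact term for dependences of higher order must also involve derivatives of $y_v$, and we do not determine it here.
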